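# How Fast Can the Cost of Being Inferred Grow? Every Rational Exponent up to 2/3 in Repeated Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader repeats a fixed mixed strategy for $K$ interactions of a bimatrix game, and a follower best responds to the empirical distribution of the leader's past actions. We study the optimal cumulative gap, which is the return that the leader's best such strategy loses relative to the Stackelberg value. For every rational $\theta\in(0,2/3]$, we construct a game in which this gap is $\Theta(K^\theta)$ under every tie-breaking rule. We then show that no other exponent above $1/2$ is possible. In every game with real payoffs and worst-case tie-breaking, up to logarithmic factors, the gap is either at most $\sqrt K$ in absolute value or of order $K^\theta$ for a rational $\theta\in(1/2,2/3]$. If the Stackelberg value equals the leader's largest payoff, as in our constructions, the classification also holds below $\sqrt K$: the possible exponents are exactly the rationals in $[0,2/3]$.

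## I. Introduction

An autonomous system often cannot show its strategy to the agents around it. They learn the strategy by watching, and their early mistakes can be costly for the system. A designer who anticipates these mistakes may give up some performance to make the strategy easier to infer.

Karabag, Smith, Mehr, Fridovich-Keil, and Topcu [1] model this trade-off with a repeated Stackelberg game. The *leader* draws its actions independently from a fixed mixed strategy, and the *follower* responds to their empirical distribution. The *inferability gap* of a strategy is the return it loses because the follower must estimate it. For a fully rational follower, [1] bounds the cumulative gap of a fixed strategy by $\mathcal O(\sqrt K)$, and even by a constant. These bounds deteriorate as the strategy approaches a decision boundary of the follower, and an example in [1] shows that such deterioration is unavoidable.

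Mixed Stackelberg strategies typically lie on these boundaries. A leader who knows the horizon therefore chooses a different strategy for each $K$. We ask how much the best choice loses, counting both its suboptimality and its inferability gap. We call this loss the *optimal cumulative gap*. Moving a distance $\delta$ away from the boundaries loses $\mathcal O(K\delta+\delta^{-2})$, so the optimal cumulative gap is $\mathcal O(K^{2/3})$. One might expect sharper arguments to leave only a short list of possible rates.

We show that every rational $\theta\in(0,2/3]$ is the exponent of some finite game, with bounds that match up to constant factors. The games have leader payoffs in $\{0,1\}$ and integer follower payoffs, and tie-breaking plays no role. In these games, the leader must play a chain of rare actions. Each must be frequent enough to stand out from sampling noise, and the required frequency depends on the previous one. A telescoping product along the chain produces any prescribed rational exponent.

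We also prove that these are the only exponents above $1/2$, for arbitrary real payoffs and worst-case tie-breaking. Below $1/2$, losses may cancel against gains from the follower's mistakes. If such gains are not counted, or if the game admits none, then the exponent exists and is rational in the whole range.

*Related work:* The closest works are [1] and the paper of Muthukumar and Sahai [2]. The latter considers a single interaction after $k$ observations. It moves the commitment into the interior of a best-response region to obtain loss $\tilde{\mathcal O}(k^{-p})$ for every $p<1/2$. It also shows that the leader cannot exceed the Stackelberg value by more than $\mathcal O(k^{-1/2})$. Proposition 1 below is the cumulative form of these two arguments, and we claim no novelty for it. Limited observation was studied earlier for security games [3], [4], and recently for Bayesian persuasion [5]. The paper [6] shows that mixed optimal commitments are generically unstable. To our knowledge, none of these works determines which rates can occur.

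The analogous question is well studied in online learning. Finite partial monitoring games have only the regret exponents $0$, $1/2$, $2/3$, and $1$ [7]. Lattimore [8] obtains a continuum of exponents with infinitely many outcomes, and the exponent $4/7$ for a different notion of regret. When both players use fictitious play, the duality gap can decay as $t^{-1/j}$ for every integer $j\ge2$ [9]. Those dynamics are deterministic, whereas our rates come from sampling noise. The use of real algebraic geometry to obtain rational exponents in games goes back to Bewley and Kohlberg [10]. Our objective is not semialgebraic in $K$, so the main step is to find a semialgebraic function that approximates it.

## II. Notation and Preliminaries

We write $\Delta^m$ for the probability simplex in $\mathbb R^m$, $e_j$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm, and $(a)_+=\max(a,0)$. For $\mu\in\mathbb R^m_+$, the random vector $\mathbf\Pi(\mu)$ has independent Poisson coordinates with means $\mu_i$. The letters $c$ and $C$ denote positive constants that may change between lines. They may depend on the game, but not on the horizon or the leader's strategy.

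### A. Static Bimatrix Stackelberg Games

The leader has $m$ actions and utility matrix $A\in[0,1]^{m\times n}$. The follower has $n$ actions and utility matrix $B\in\mathbb R^{m\times n}$. For $x\in\Delta^m$ and $z\in\mathbb R^m_+$, define
$$BR(z)=\arg\max_{j} z^\top Be_j,\qquad u(x,z)=\min_{j\in BR(z)}x^\top Ae_j .$$
Thus $u(x,z)$ is the return of $x$ when the follower responds to $z$. Positive scaling of $z$ does not change it. The Stackelberg return of $x$ is $SR(x)=u(x,x)$, and the *Stackelberg value* is $v=\sup_x SR(x)$.

**Remark 1.** The minimum in $u$ is the worst-case tie-breaking rule suggested in [1]. Theorem 1 also holds for any other rule, including randomized and history-dependent rules.

### B. Standard Results

We use the following facts.

* **Hoffman's bound** [11]. If $P=\{z: Mz\le b\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(z,P)\le C\|(Mz-b)_+\|$ for all $z$.
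* **Dickson's lemma** [12]. Every subset of $\mathbb Z_+^d$ has finitely many minimal elements in the coordinatewise order.
* **Semialgebraic functions** [13], [14]. A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities with real coefficients. A function is semialgebraic if its graph is. Sets and functions defined from semialgebraic ones by first-order formulas, including infima and suprema, are semialgebraic. The graph of a real-valued semialgebraic function lies in the zero set of a nonzero polynomial. A positive semialgebraic function of one variable $t$ is asymptotic to $at^\theta$ as $t\to\infty$, for some $a>0$ and rational $\theta$.

## III. Problem Formulation: The Optimal Cumulative Gap

The leader chooses $x\in\Delta^m$ knowing $K$, and draws all of its actions independently from $x$. At interaction $k\ge2$, the follower best responds to the vector $\mathbf N^k\in\mathbb Z_+^m$ that counts the leader's first $k-1$ actions. The leader's expected return is $IR_k(x)=\mathbb E[u(x,\mathbf N^k)]$. As in [1], we omit the first interaction. Define
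$$R_K(x)=\sum_{k=2}^K\big(v-IR_k(x)\big)=(K-1)\big(v-SR(x)\big)+\sum_{k=2}^K\big(SR(x)-IR_k(x)\big).$$
The last sum is the cumulative inferability gap of [1]. The *optimal cumulative gap* is
$$R_K=\inf_{x\in\Delta^m}R_K(x).$$

A mistaken response can give the leader more than $v$. The *shortfall* ignores such gains:
$$S_K(x)=\sum_{k=2}^K\mathbb E\big[(v-u(x,\mathbf N^k))_+\big],\qquad S_K=\inf_{x\in\Delta^m}S_K(x).$$
If $v=\max_{i,j}A_{ij}$, there are no gains and $R_K=S_K$.

**Table I: Overview of the results**

| Result | Games | Conclusion |
|---|---|---|
| Proposition 1 | All | $R_K=S_K+\mathcal O(\sqrt K)$ and $S_K=\mathcal O(K^{2/3})$ |
| Theorem 1 | One for each rational $\theta\in(0,2/3]$ | $R_K=\Theta(K^\theta)$ |
| Theorem 2 | All | $1+S_K$ is a rational power of $K$, up to logarithmic factors |

## IV. Performance Bounds for the Best Strategy Under Inference

**Summary of the technical results:** Section IV-A gives the bounds that hold in every game. Section IV-B constructs a game for each rational exponent. Section IV-C proves that exponents are rational. The last two sections replace the action counts by independent Poisson variables, using the next two lemmas. All lemmas are proved in the appendix.

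**Lemma 1.** For every $x\in\Delta^m$ and $\psi:\mathbb Z_+^m\to[0,1]$,
$$\int_0^{K/2}\mathbb E[\psi(\mathbf\Pi(tx))]\,dt-2\;\le\;\sum_{k=2}^K\mathbb E[\psi(\mathbf N^k)]\;\le\;\int_0^{2K}\mathbb E[\psi(\mathbf\Pi(tx))]\,dt+2 .$$

**Lemma 2.** Let $\mathbf Y$ be Poisson with mean $\lambda$, and let $k\geq0$ be an integer.

1. $\Pr(\mathbf Y=k)\le\lambda^{-1/2}$.
2. For every $W>0$ there is $c(W)>0$ such that $\Pr(\mathbf Y=k)\ge c(W)\lambda^{-1/2}$ whenever $\lambda\ge1/4$ and $|k-\lambda|\le W\sqrt\lambda$.
3. If $\lambda\ge1$, then $\Pr(|\mathbf Y-\lambda|>w\sqrt\lambda)\le e^{2-w}$. If $\lambda<1$, then $\Pr(\mathbf Y>w)\le e^{2-w}$.
4. Let $f$ be a linear form with coefficients in $[-\gamma,\gamma]$ and $f(x)=\delta>0$. If the actions with nonzero coefficients have total probability at most $\rho$ under $x$, then $\Pr(f(\mathbf\Pi(tx))\le0)\le\exp(-t\delta^2/(4\gamma^2\rho))$.

### A. Achievability Bound for All Bimatrix Games

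The following proposition adapts the arguments of [2].

**Proposition 1.** In every game, $R_K\le S_K\le R_K+\sqrt{mK}$ and $S_K=\mathcal O(K^{2/3})$.

*Proof.* The first inequality is immediate. Let $\hat{\mathbf x}_k=\mathbf N^k/(k-1)$. Since the entries of $A$ lie in $[0,1]$,
$$u(x,\hat{\mathbf x}_k)\le SR(\hat{\mathbf x}_k)+\tfrac12\|x-\hat{\mathbf x}_k\|_1\le v+\tfrac12\|x-\hat{\mathbf x}_k\|_1 .$$
We have $\mathbb E\|x-\hat{\mathbf x}_k\|_1\le\sum_i\sqrt{x_i/(k-1)}\le\sqrt{m/(k-1)}$. Summing over $k$ gives $S_K(x)\le R_K(x)+\sqrt{mK}$.

For the last claim, note that $BR(x')\subseteq BR(x)$ for $x'$ near $x$, so $SR$ is lower semicontinuous. Hence $v$ is the supremum of $SR$ over the dense set of strategies at which unequal columns of $B$ have unequal values. Consequently, there is a class $J$ of identical columns such that $P=\{x\in\Delta^m:BR(x)=J\}$ is nonempty and $\min_{j\in J}(x^*)^\top Ae_j=v$ for some $x^*$ in the closure of $P$.

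Fix $x^\circ\in P$ and let $x=(1-\delta)x^*+\delta x^\circ$. Every response in $J$ gives the leader at least $v-\delta$. Under $x$, the follower prefers these responses to all others by at least $c\delta$. Hoeffding's inequality gives $\Pr(BR(\mathbf N^k)\ne J)\le ne^{-c\delta^2(k-1)}$. Thus $S_K(x)\le K\delta+C\delta^{-2}$, and we take $\delta=K^{-1/3}$. ∎

### B. Matching Converse and Achievability Bounds for Every Rational Exponent

Fix a rational $\theta\in(0,2/3]$. We construct a game $G_\theta$ in which a leader who loses $\mathcal O(K^\theta)$ must play action $i$ with probability at least $cK^{-\theta a_i}$, for a sequence $a_0,\dots,a_s$.

*The exponents.* Write $2/\theta-3=h+\alpha$, where $h\ge0$ is an integer and $\alpha\in[0,1)$. Let $r\ge0$ be the least integer with $\alpha_0:=1-2^{-r}\ge\alpha$. Choose positive integers $p\le q$ with $\alpha=\alpha_0p/q$. Set $g=r+1+q-p$, $s=g+h$, and $l_i=p+i-r-1$, so that $l_{r+1}=p$ and $l_g=q$. Define
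$$a_i=\begin{cases}1-2^{-i},&0\le i\le r+1,\\[2pt] (1+\alpha_0p/l_i)/2,&r+1\le i\le g,\\[2pt] (1+\alpha+i-g)/2,&g\le i\le s.\end{cases}$$
The formulas agree where the ranges overlap, and $a_s=1/\theta-1$. Let $j(i)=0$ for $0\le i\le r$, and let $j(i)=i$ for $g\le i<s$. Direct substitution gives
$$2a_{i+1}=1+a_i+a_{j(i)}\qquad(0\le i\le r\ \text{ or }\ g\le i<s),\tag{1}$$
$$(2l_i+2)a_{i+1}=1+2l_ia_i\qquad(r<i<g).\tag{2}$$
The minimality of $r$ gives $\alpha_0<(1+\alpha)/2$. Therefore
$$a_r<a_s,\qquad\text{and}\qquad \tfrac12\le a_{i+1}\le a_i\le\tfrac{1+a_r}2<1\quad(r<i<g).\tag{3}$$

*The leader's actions.* The leader has two actions $i$ and $i'$ for each $i=0,\dots,s+2q$, so $m=2(s+2q+1)$. The pairs $1,\dots,s$ are *rare*, and the others are *common*. For a count vector $N$, let $Z_j=N_j-N_{j'}$.

*The alarms.* An *alarm* consists of a condition on $N$ and a set of leader actions that it *charges*. The game has one alarm for each row of Table II and each choice of the listed indices.

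**Table II: Alarms of the game $G_\theta$**

| Alarm | Indices | Condition | Charged actions |
|---|---|---|---|
| Toll | none | always true | $s$ |
| Guard | common $j$ | $4mN_j<\lVert N\rVert_1$ | all |
| Step | $0\le i\le r$ or $g\le i<s$ | $N_{i+1}<\lvert Z_{j(i)}\rvert$ | $i$ |
| Lock | $r<i<g$ and $j>s$ | $N_i<\lvert Z_j\rvert$ | $r$ |
| Wedge | $r<i<g$ | $N_{i+1}<\lvert Z_0\rvert$, and $\lvert Z_j\rvert<6N_i$ for all $s<j\le s+2l_i$ | all |

*The utilities.* Each condition is built with "and" and "or" from inequalities $f(N)<0$, where $f$ belongs to a finite set $\mathcal F$ of integer linear forms. The follower's actions are the subsets $Y\subseteq\mathcal F$, and $B_{iY}=-\sum_{f\in Y}f(e_i)$ for each leader action $i$. We say that $Y$ *raises* an alarm if its condition holds when exactly the inequalities in $Y$ are declared true. We set $A_{iY}=0$ if $Y$ raises an alarm that charges $i$, and $A_{iY}=1$ otherwise.

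A best response to $N$ contains every $f$ with $f(N)<0$ and no $f$ with $f(N)>0$. Thus, however ties are broken, an alarm is raised if its condition holds. It is raised only if its *weak condition* holds, meaning the condition with $\le$ in place of $<$.

**Theorem 1.** For every rational $\theta\in(0,2/3]$ and every tie-breaking rule, the game $G_\theta$ has $v=1=\max_{i,j}A_{ij}$ and
$$R_K=\Theta(K^\theta).$$
Moreover, for every $\Lambda\ge1$ there is $c>0$ such that, for all large $K$, every strategy with $R_K(x)\le\Lambda K^\theta$ satisfies $v-SR(x)\ge cK^{\theta-1}$.

We write $\Pr_t$ for probability when $N=\mathbf\Pi(tx)$. The converse bound uses the following lemma.

**Lemma 3.** Let $i\ne j$ and $tx_j\ge16$. If $\Pr_t(N_i<|Z_j|)\le1/2$, then $x_i\ge\frac18\sqrt{x_j/t}$.

*Proof of Theorem 1.* Let $L=K^\theta$, so that $K=L^{1+a_s}$, and assume that $K$ is large. Step 1 proves achievability. Steps 2–5 prove the converse.

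**Step 1: A strategy with gap $\mathcal O(L)$.** Let $x_i=x_{i'}=L^{-a_i}$ for the rare pairs. Divide the remaining probability equally among the common actions, so that each receives at least $1/(2m)$. At $N=x$, every $Z_j$ is zero, and no weak condition holds except the toll. Hence $SR(x)=1-L^{-a_s}$. Letting $K\to\infty$ shows that $v=1$.

By Lemma 1, $R_K(x)$ is at most a constant plus the sum, over all alarms, of
$$\omega\int_1^{2K}\Pr\nolimits_t(\text{weak condition})\,dt,$$
where $\omega$ is the total probability of the charged actions. We bound these terms in turn.

* The toll contributes at most $2KL^{-a_s}=2L$.
* Each guard contributes $\mathcal O(1)$ by Lemma 2(4), since $4mx_j-1\ge1$.
* For a step alarm, apply Lemma 2(4) to the two forms $N_{i+1}\pm Z_{j(i)}$, with $\delta=L^{-a_{i+1}}$ and $\rho=3L^{-a_{j(i)}}$. Since $\omega\le L^{-a_i}$, the contribution is at most $CL^{2a_{i+1}-a_{j(i)}-a_i}$. This equals $CL$ by (1).
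* For a lock, the same argument with $\rho=1$ gives $CL^{2a_i-a_r}$. This is at most $CL$ by (3).

Finally, consider a wedge and write $l=l_i$. Its two clauses involve disjoint sets of actions, so they are independent. The first has probability at most $2\exp(-tx_{i+1}^2/4)$ by Lemma 2(4). Given $N_i$, the $2l$ inequalities of the second are independent. Each has probability at most $C(1+N_i)/\sqrt t$ by Lemma 2(1). Since $\mathbb E(1+N_i)^{2l}\le C(1+(tx_i)^{2l})$, the contribution is at most
$$C\int_1^{2K}e^{-tx_{i+1}^2/4}\big(t^{-l}+x_i^{2l}t^l\big)\,dt\le C\log K+C\,\frac{x_i^{2l}}{x_{i+1}^{2l+2}} .$$
The last ratio equals $L$ by (2). Hence $R_K\le CL$.

**Step 2: Consequences of a small gap.** Now let $x$ be any strategy with $R_K(x)\le\Lambda L$. From here on, constants may depend on $\Lambda$. We prove by induction that there are constants $c_i\in(0,1]$ with
$$x_i\ge c_iL^{-a_i},\qquad i=0,\dots,s.\tag{4}$$

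Suppose that $x_j<1/(8m)$ for a common $j$. By Markov's inequality, its guard is raised with probability at least $1/2$ in every interaction. This loses at least $(K-1)/2>\Lambda L$. So $x_j\ge1/(8m)$ for every common $j$, and (4) holds for $i=0$.

Consider an alarm whose charged actions have total probability $\omega>0$. No interaction returns more than $v=1$, so the expected number of interactions in which its condition holds is at most $\Lambda L/\omega$. By Lemma 1, $\int_0^{K/2}\Pr_t(\text{condition})\,dt\le3\Lambda L/\omega$. Consequently, for every $0<T\le K/4$,
$$\Pr\nolimits_t(\text{condition})\le\frac{3\Lambda L}{\omega T}\quad\text{for some }t\in[T,2T].\tag{5}$$

**Step 3: Induction through a step alarm.** Suppose that (4) holds up to $i$, where $0\le i\le r$ or $g\le i<s$. Let $j=j(i)$ and $T=6\Lambda L^{1+a_i}/c_i$. Since $a_i<a_s$, we have $T\le K/4$. By (5), $\Pr_t(N_{i+1}<|Z_j|)\le1/2$ for some $t\in[T,2T]$. Since $a_j\le a_i$, we have $tx_j\ge cL\ge16$. Lemma 3 and (1) give
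$$x_{i+1}\ge\tfrac18\sqrt{x_j/(2T)}\ge cL^{-(1+a_i+a_j)/2}=cL^{-a_{i+1}} .$$

**Step 4: Induction through a wedge.** Suppose that (4) holds up to $i$, where $r<i<g$. We first show that
$$|x_j-x_{j'}|\le2x_i\qquad\text{for all }j>s.\tag{6}$$
Apply (5) to the lock with indices $i$ and $j$, taking $T=K/4$. Its right-hand side is at most $CL^{a_r-a_s}$, which tends to zero by (3). So $\Pr_t(|Z_j|\le N_i)\ge1/2$ for some $t\ge K/4$. If (6) fails, one of the variables $\pm Z_j-N_i$ has mean at least $tx_i$ and variance at most $t$. Chebyshev's inequality and (3) then give
$$\Pr\nolimits_t(|Z_j|\le N_i)\le\frac1{tx_i^2}\le CL^{2a_i-1-a_s}\le CL^{a_r-a_s},$$
a contradiction. This proves (6).

Next, let $T=DL^{2a_{i+1}}$, where the constant $D\ge1$ is chosen below. By (3), $L\le T\le K/4$ for large $K$. Fix $t\in[T,2T]$. Then $tx_i\ge c_iL^{1-a_i}\to\infty$, so $N_i\ge tx_i/2$ with probability at least $1/2$. Let $\rho=\min(tx_i,\sqrt t)\ge1$. We claim that, for every $j>s$,
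$$\Pr\nolimits_t\big(|Z_j-\mathbb EZ_j|<\rho\big)\ge c\rho/\sqrt t.\tag{7}$$
Indeed, $|N_{j'}-tx_{j'}|\le2\sqrt t$ with probability at least $3/4$. Given such a value of $N_{j'}$, the event in (7) holds for at least $\rho$ integer values of $N_j$. These values lie within $3\sqrt t$ of $tx_j$. Since $x_j\ge1/(8m)$, they are nonnegative, and each has probability at least $c/\sqrt t$ by Lemma 2(2).

If $N_i\ge tx_i/2$ and the event in (7) holds, then (6) gives $|Z_j|<3tx_i\le6N_i$. Also, $\rho/\sqrt t=\min(x_i\sqrt t,1)\ge c_iL^{a_{i+1}-a_i}$. By independence and (2), the second clause of the wedge has probability at least
$$c'L^{2l_i(a_{i+1}-a_i)}=c'L^{1-2a_{i+1}}=c'DL/T,$$
where $c'\in(0,1]$ does not depend on $D$.

Choose $D=6\Lambda/c'$ and apply (5) to the wedge, for which $\omega=1$. Its two clauses are independent, so $\Pr_t(N_{i+1}<|Z_0|)\le1/2$ for some $t\in[T,2T]$. Lemma 3 gives $x_{i+1}\ge\frac18\sqrt{x_0/(2T)}\ge cL^{-a_{i+1}}$. This completes the induction.

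**Step 5: The toll.** By (4), $x_s\ge c_sL^{-a_s}=c_sK^{\theta-1}$. Action $s$ always returns zero. Hence $v-SR(x)\ge c_sK^{\theta-1}$ and $R_K(x)\ge(K-1)x_s\ge c_sL/2$. Taking $\Lambda=1$, every strategy has either $R_K(x)>L$ or $R_K(x)\ge c_sL/2$. ∎

**Remark 2.** The bounds of [1] depend on the stochasticity level $\nu(x)=(1-\|x\|^2)^{1/2}$. The strategy in Step 1 gives no action probability above $1/2$, so $\nu(x)\in[1/\sqrt2,1]$ for every $\theta$. All of these rates therefore occur at the same stochasticity level, up to a factor of $\sqrt2$.

### C. Rationality of the Exponent

We now consider an arbitrary game with worst-case tie-breaking. The payoffs need not be rational.

**Theorem 2.** For every bimatrix game, there are a rational $\theta\in[0,2/3]$ and constants $c,C>0$ such that, for all large $K$,
$$cK^\theta\le1+S_K\le K^\theta(\log K)^C .$$

The proof estimates the probability of each best-response set by a semialgebraic function. The estimate must be uniform in the leader's strategy, since different actions may have probabilities of very different orders.

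*Cells.* Partition $\mathbb R_+^m$ according to the signs (positive, zero, or negative) of the coordinates $z_i$ and of the forms $z^\top B(e_j-e_l)$. Discard the parts that contain no integer point. Intersect each remaining part with the linear span $V$ of its integer points, and call the result a *cell*.

There are finitely many cells, and each point of $\mathbb Z_+^m$ lies in exactly one. The set $BR(z)$ is constant on a cell. Each cell has the form
$$\sigma=\{z\in V: f(z)>0\text{ for all }f\in\mathcal F_\sigma\}$$
for a finite set $\mathcal F_\sigma$ of linear forms. Its closure $\bar\sigma$ is a polyhedral cone, and $\sigma+\bar\sigma\subseteq\sigma$.

*The estimate.* Fix a cell $\sigma$. For $\mu\in\mathbb R^m_+$ and $w\ge1$, let $I=\{i:\mu_i<1\}$ and
$$\tau=\{z\in\bar\sigma:z_i=0\text{ for }i\in I\},\qquad Q(\mu,w)=\{z\in\tau:|z_i-\mu_i|\le w\sqrt{\mu_i}\text{ for }i\notin I\}.$$
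Let $d=\dim\tau$. We measure volume in the span of $\tau$, using counting measure if $d=0$. Let $\operatorname{vol}_*Q$ be the largest volume of a $d$-simplex with vertices in $Q$, or zero if there is none. If $z_0,\dots,z_d$ are the vertices of a largest simplex, Cramer's rule writes each point of $Q$ as $z_0+\sum_i\beta_i(z_i-z_0)$ with $|\beta_i|\le1$. Thus
$$\operatorname{vol}_*Q\le\operatorname{vol}Q\le2^dd!\operatorname{vol}_*Q.\tag{8}$$
Let $\mathcal D$ be the set of minimal elements of $\{(N_i)_{i\in I}:N\in\sigma\cap\mathbb Z^m\}$. It is finite by Dickson's lemma. With the convention $0^0=1$, define
$$H_\sigma(\mu,w)=\operatorname{vol}_*Q(\mu,w)\cdot\prod_{i\notin I}\mu_i^{-1/2}\cdot\max_{b\in\mathcal D}\prod_{i\in I}\mu_i^{b_i}.$$
There are finitely many choices of $I$, and $\operatorname{vol}_*Q$ is the maximum of an absolute determinant up to a constant factor. Hence $H_\sigma$ is semialgebraic in $(\mu,w)$. It is nondecreasing in $w$.

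**Lemma 4.** There are a constant $C\geq1$ and numbers $c(w)>0$ such that, for all cells $\sigma$, all $\mu\in\mathbb R_+^m$, and all $w\ge1$:

1. $\Pr(\mathbf\Pi(\mu)\in\sigma)\le Cw^mH_\sigma(\mu,Cw)+Ce^{-w}$.
2. $\Pr(\mathbf\Pi(\kappa\mu)\in\sigma)\ge c(w)H_\sigma(\mu,w)$ for every $\kappa\in[1/4,1/2]$.

We use the first part with $w=\log K$ and the second with constant $w$. The next lemma shows that both choices lead to the same exponent.

**Lemma 5.** Let $F:[1,\infty)^2\to[1,\infty)$ be semialgebraic. There are a rational $\theta\ge0$ and constants $M,w_0\geq1$ such that
$$w^{-M}K^\theta\le F(K,w)\le w^MK^\theta\qquad\text{whenever }w\ge w_0\text{ and }K\ge w^M.$$

*Proof of Theorem 2.* Let $\ell_\sigma(x)=(v-u(x,z))_+$ for any $z\in\sigma$. This is a piecewise linear function of $x$ with values in $[0,1]$. For real $K,w\ge1$, define
$$F(K,w)=1+\inf_{x\in\Delta^m}\ \sup_{1\le T\le K}\ T\sum_\sigma\ell_\sigma(x)H_\sigma(Tx,w).$$
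This function is finite by Lemma 4(2), and it is semialgebraic. We apply Lemma 1 to $\psi(N)=(v-u(x,N))_+$, for which
$$\mathbb E[\psi(\mathbf\Pi(tx))]=\sum_\sigma\ell_\sigma(x)\Pr(\mathbf\Pi(tx)\in\sigma).$$

For the lower bound, fix $T\in[1,K]$ and restrict the integral to $[T/4,T/2]$. Lemma 4(2) with $\mu=Tx$ gives
$$S_K(x)+2\ge\tfrac14c(w)\,T\sum_\sigma\ell_\sigma(x)H_\sigma(Tx,w).$$
Taking the supremum over $T$ and the infimum over $x$, we get, for some $c'(w)>0$,
$$1+S_K\ge c'(w)F(K,w).\tag{9}$$

For the upper bound, use Lemma 4(1) with $w=\log K$. The interval $[0,1]$ and the terms $Ce^{-w}$ contribute $\mathcal O(1)$, so
$$S_K(x)\le C+C(\log K)^m\int_1^{2K}\Big(t\sum_\sigma\ell_\sigma(x)H_\sigma(tx,C\log K)\Big)\frac{dt}t .$$
We bound the expression in parentheses by its supremum over $t$ and take the infimum over $x$. This gives
$$1+S_K\le C(\log K)^{m+1}F(2K,C\log K).\tag{10}$$

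Let $\theta$, $M$, and $w_0$ be given by Lemma 5. Inequality (9) with $w=w_0$ gives the claimed lower bound. For large $K$, we have $C\log K\ge w_0$ and $2K\ge(C\log K)^M$, so (10) gives the claimed upper bound. Finally, $\theta\le2/3$ by Proposition 1. ∎

**Corollary 1.** Assume worst-case tie-breaking.

1. In every bimatrix game, either $|R_K|\le\sqrt K(\log K)^C$ for all large $K$, or there is a rational $\theta\in(1/2,2/3]$ such that $cK^\theta\le R_K\le K^\theta(\log K)^C$ for all large $K$. Every such $\theta$ occurs.
2. In every game with $v=\max_{i,j}A_{ij}$, the limit of $\log(1+R_K)/\log K$ exists. Its possible values are exactly the rationals in $[0,2/3]$.

*Proof.* The first statement follows from Theorem 2 and $|R_K-S_K|\le\sqrt{mK}$. The second follows from Theorem 2 and $R_K=S_K$. Theorem 1 realizes all positive exponents, and a constant matrix $A$ realizes zero. ∎

**Remark 3.** Since $B$ may have irrational entries, Theorem 2 also covers the classifying follower of [1], provided its types $x^1,\dots,x^n$ have full support and ties are broken against the leader. Treat type $j$ as a follower action with $B_{ij}=\log x^j_i$. Let $A_{ij}$ be the return of action $i$ against the follower's response to that type.

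## V. Examples

Table III lists the chain of exponents for several rates. The strategy of Theorem 1 plays rare action $i$ with probability $L^{-a_i}$, where $L=K^\theta$.

**Table III: Exponents of the rare actions in $G_\theta$**

| $\theta$ | $(h,\alpha)$ | $(r,p,q)$ | $a_1,\dots,a_s$ |
|---|---|---|---|
| $2/3$ | $(0,0)$ | $(0,1,1)$ | $1/2$ |
| $5/8$ | $(0,1/5)$ | $(1,2,5)$ | $1/2,\ 3/4,\ 2/3,\ 5/8,\ 3/5$ |
| $3/5$ | $(0,1/3)$ | $(1,2,3)$ | $1/2,\ 3/4,\ 2/3$ |
| $6/13$ | $(1,1/3)$ | $(1,2,3)$ | $1/2,\ 3/4,\ 2/3,\ 7/6$ |
| $1/3$ | $(3,0)$ | $(0,1,1)$ | $1/2,\ 1,\ 3/2,\ 2$ |

We illustrate the proof for $\theta=3/5$, ignoring constants. Action 1 takes $x_1^{-2}$ interactions to stand out from the noise $Z_0$, so a loss of $L$ requires $x_1\ge L^{-1/2}$. The delay for action 2 is charged only when the leader plays action 1. This requires $x_1x_2^{-2}\le L$, so $x_2\ge L^{-3/4}$.

The delay for action 3 is charged only when four independent noise terms are all smaller than the count of action 2. The locks prevent the leader from avoiding this event by biasing the noise. With $x_2=L^{-3/4}$, the event has probability $(x_2\sqrt t)^4$ at time $t$. The requirement becomes $x_2^4x_3^{-6}\le L$, so $x_3\ge L^{-2/3}$. The toll then gives $KL^{-2/3}\le L$, that is, $L\ge K^{3/5}$.

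In general, a wedge with $2l$ noise terms multiplies $2a_i-1$ by $l/(l+1)$. The wedges with $l=p,\dots,q-1$ together multiply it by $p/q$, which is why every rational exponent can be reached.

## VI. Conclusions

We studied the loss of the best fixed strategy against a follower who infers it from past actions. Every rational exponent in $(0,2/3]$ occurs in a finite game, regardless of tie-breaking. Under worst-case tie-breaking, no other exponent above $1/2$ occurs. When the leader cannot gain from the follower's mistakes, the exponents are exactly the rationals in $[0,2/3]$. Thus any refinement of the bounds in [1] that is tight for every game must distinguish a dense set of rates.

Three questions remain open. We do not classify the signed gap at or below $\sqrt K$ in games where gains and losses can cancel. Theorem 2 does not determine the logarithmic factor. Finally, the games $G_\theta$ are highly structured and their size depends on $\theta$, and we do not know the smallest game with a given exponent.

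## Appendix: Proofs of the Technical Results

*Proof of Lemma 1.* Let $p_j\in[0,1]$ be the expectation of $\psi$ at the count vector of $j$ independent actions. The sum in the lemma is $\sum_{j=1}^{K-1}p_j$. Let $\mathbf Y_T$ be Poisson with mean $T$. Since $\mathbf\Pi(tx)$ is distributed as the count vector of a Poisson number of actions,
$$\int_0^T\mathbb E[\psi(\mathbf\Pi(tx))]\,dt=\sum_{j\ge0}p_j\int_0^T\frac{e^{-t}t^j}{j!}\,dt=\sum_{j\ge0}p_j\Pr(\mathbf Y_T>j).$$
For $T=K/2$, this exceeds the sum by at most $1+\mathbb E(\mathbf Y_{K/2}-K)_+$. For $T=2K$, it falls short by at most $\mathbb E(K-\mathbf Y_{2K})_+$. Applying $(y-a)_+\le y^2/(4a)$ to the centered variables bounds these two expectations by $1/4$ and $1/2$. ∎

*Proof of Lemma 2.* 1) By Fourier inversion and $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$,
$$\Pr(\mathbf Y=k)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\lambda(1-\cos y)}dy\le\sqrt{\frac{\pi}{8\lambda}}.$$

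2) For $k\ge1$, use $k!\le e\sqrt k(k/e)^k$ and $k\log(k/\lambda)-k+\lambda\le(k-\lambda)^2/\lambda$. These give $\Pr(\mathbf Y=k)\ge e^{-1-W^2}/\sqrt k$, and $k\le(1+2W)\lambda$. For $k=0$, we have $\lambda\le W^2$, so the probability is at least $e^{-W^2}\ge e^{-W^2}/(2\sqrt\lambda)$.

3) We use $e^y\le1+y+y^2$ for $|y|\le1$. If $\lambda\ge1$, it gives $\mathbb E\exp(\pm(\mathbf Y-\lambda)/\sqrt\lambda)\le e$. If $\lambda<1$, then $\mathbb Ee^{\mathbf Y}\le e^2$. Markov's inequality gives both claims.

4) Let $\beta=\delta/(2\gamma^2\rho)$. Since $\delta\le\gamma\rho$, we have $\beta\gamma\le1$. The same inequality for $e^y$ gives
$$\mathbb Ee^{-\beta f(\mathbf\Pi(tx))}\le\exp(-\beta t\delta+\beta^2t\gamma^2\rho)=\exp\big(-t\delta^2/(4\gamma^2\rho)\big).$$
Markov's inequality completes the proof. ∎

*Proof of Lemma 3.* Given $N_i$ and $N_{j'}$, at most $2N_i+1$ values of $N_j$ satisfy $|Z_j|\le N_i$. By Lemma 2(1),
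$$\frac12\le\Pr\nolimits_t(|Z_j|\le N_i)\le\frac{2tx_i+1}{\sqrt{tx_j}}\le2x_i\sqrt{\frac t{x_j}}+\frac14 .$$
Rearranging gives the claim. ∎

*Proof of Lemma 4.* There are finitely many pairs $(\sigma,I)$, so we may fix one. By (8), we may use $\operatorname{vol}$ in place of $\operatorname{vol}_*$.

1) Call an integer point $N$ *typical* if $N_i\le w$ for $i\in I$ and $|N_i-\mu_i|\le w\sqrt{\mu_i}$ for $i\notin I$. By Lemma 2(3), $\mathbf\Pi(\mu)$ is typical except with probability at most $me^{2-w}$.

Every $N\in\sigma\cap\mathbb Z^m$ dominates some $b\in\mathcal D$ on $I$. For $i\in I$, the probability of the count $N_i$ is at most $\mu_i^{N_i}\le\mu_i^{b_i}$. With Lemma 2(1), this gives
$$\Pr(\mathbf\Pi(\mu)=N)\le\prod_{i\notin I}\mu_i^{-1/2}\cdot\max_{b\in\mathcal D}\prod_{i\in I}\mu_i^{b_i}.$$

It remains to count the typical points of $\sigma$. Such a point $N$ satisfies all constraints defining $\tau$, except that its coordinates in $I$ may be as large as $w$. By Hoffman's bound, there is $z(N)\in\tau$ with $\|N-z(N)\|\le C_1w$.

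Let $U=\{y\in\tau:\|y\|\le1\}$, which has positive volume. Since $\tau$ is a convex cone and $\mu_i\ge1$ outside $I$, we have $z(N)+U\subseteq Q(\mu,(C_1+2)w)$. Every point of $z(N)+U$ is within $C_1w+1$ of $N$, so no point lies in more than $Cw^m$ of these sets. Hence $\sigma$ has at most $Cw^m\operatorname{vol}Q(\mu,Cw)$ typical points, which proves the first part.

2) Fix $b\in\mathcal D$. We first prove the following claim: *there is $C_0>0$ such that every $z\in\tau$ is within distance $C_0$ of an integer point of $\sigma$ that equals $b$ on $I$.*

Choose $N^0\in\sigma\cap\mathbb Z^m$ equal to $b$ on $I$. Since $\sigma$ is open in $V$, there is $\varepsilon>0$ such that $N^0-\xi\in\sigma$ for all $\xi\in V$ with $\|\xi\|<\varepsilon$. The subspace $V_I=\{y\in V:y_i=0\text{ for }i\in I\}$ is rational. Thus $\Gamma=V_I\cap\mathbb Z^m$ is a lattice of full rank in $V_I$, and the torus $V_I/\Gamma$ is compact.

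The image of $\operatorname{span}\tau$ in this torus is totally bounded. So there is a finite set $E\subseteq\operatorname{span}\tau$ such that every point of $\operatorname{span}\tau$ has the form $\eta+y+\xi$, with $\eta\in E$, $y\in\Gamma$, $\xi\in V_I$, and $\|\xi\|<\varepsilon$. Choose $z^\circ\in\tau$ such that $z^\circ-\eta\in\tau$ for every $\eta\in E$. A large multiple of a relative interior point has this property.

Given $z\in\tau$, write $z+z^\circ=\eta+y+\xi$ and let
$$N=N^0+y=(N^0-\xi)+z+(z^\circ-\eta).$$
The first expression shows that $N$ is an integer point equal to $b$ on $I$. The second shows that $N\in\sigma+\bar\sigma\subseteq\sigma$ and that $\|N-z\|$ is bounded. This proves the claim. Since $\mathcal D$ is finite, one constant $C_0$ works for every $b$.

Now let $b$ attain the maximum in $H_\sigma(\mu,w)$, and write $Q=Q(\mu,w)$. Take a maximal set of points of $\kappa Q\subseteq\tau$ whose pairwise distances exceed $2C_0$. Closed balls of radius $2C_0$ around these points cover $\kappa Q$, so there are at least $c\operatorname{vol}Q$ of them. The claim assigns distinct integer points $N\in\sigma$ to them.

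Each such $N$ equals $b$ on $I$ and satisfies $|N_i-\kappa\mu_i|\le2(w+C_0)\sqrt{\kappa\mu_i}$ for $i\notin I$. Under $\mathbf\Pi(\kappa\mu)$, coordinate $i\notin I$ therefore equals $N_i$ with probability at least $c(w)\mu_i^{-1/2}$, by Lemma 2(2). Coordinate $i\in I$ equals $b_i$ with probability $e^{-\kappa\mu_i}(\kappa\mu_i)^{b_i}/b_i!\ge c\mu_i^{b_i}$. Multiplying over coordinates and summing over the points $N$ proves the second part. ∎

*Proof of Lemma 5.* For each $w$, we have $F(K,w)\sim a(w)K^{\theta(w)}$ as $K\to\infty$, with $a(w)>0$ and rational $\theta(w)\ge0$. The function $F$ satisfies an identity
$$\sum_{(i,j)}p_{ij}(w)K^iF(K,w)^j=0,$$
where the sum is finite and nonempty and each $p_{ij}$ is a nonzero polynomial. For large $w$, no $p_{ij}(w)$ vanishes. Two of the numbers $i+j\theta(w)$ must then coincide, since otherwise a single term would dominate as $K\to\infty$. So $\theta(w)$ takes finitely many values for large $w$.

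For each such value $\theta$, the set of $w$ for which $F(K,w)/K^\theta$ has a finite positive limit is semialgebraic. It is therefore a finite union of points and intervals. One of these sets contains a half-line, and we fix the corresponding $\theta$.

On this half-line, $a(w)$ is positive and semialgebraic. So is
$$K_0(w)=\inf\{K'\ge1:\ a(w)/2\le F(K,w)/K^\theta\le2a(w)\text{ for all }K\ge K'\}.$$
Each of these two functions is asymptotic to a constant times a power of $w$. Hence, for some $M$ and all large $w$, we have $2w^{-M}\le a(w)\le w^M/2$ and $K_0(w)<w^M$. ∎
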